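\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inprod}[2]{\langle #1,\,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\TP}{\mathrm{TP}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\bf The convergence rate of semismooth Newton augmented Lagrangian methods for degenerate convex quadratic semidefinite programming}
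\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how fast the semismooth Newton method solves the augmented Lagrangian subproblems of convex quadratic semidefinite programming (QSDP) when no constraint nondegeneracy, strict complementarity or error bound is assumed. With a safeguard that acts only when the line search returns a short step, the method converges at the rate $o(k^{-3})$ on every subproblem satisfying Slater's condition. The exponent $3$ is the best possible: for each $\delta>0$ there is a fixed subproblem on which the error, with or without the safeguard, stays above a multiple of $k^{-3-\delta}$. We then show that alternating a first order phase with a Newton phase is faster than either phase. Over all subproblems of a given size, the accelerated gradient method and the safeguarded Newton method both have the worst case rate $\Theta(k^{-2})$. Their alternation has the rate $\widetilde O(k^{-5/2})$, and a nested alternation has the rate $O(k^{-3+\delta})$. As a consequence, a two-phase augmented Lagrangian method finds an $\varepsilon$-KKT point of any convex QSDP that has a KKT point in $O(\varepsilon^{-2/3-\delta})$ gradient and Newton steps in total. The main tools are a {\L}ojasiewicz inequality and a quantitative Sard theorem for the semismooth Newton decrement.
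\end{abstract}

\section{Introduction}

Denote by $\Sn$ the space of real symmetric matrices of order $n$ with the trace inner product, by $\Sn_+$ its positive semidefinite cone, and by $\Pi$ the metric projector onto $\Sn_+$. We are concerned with the convex quadratic semidefinite programming (QSDP) problem and its dual,
\begin{align*}
({\bf P})\quad &\min\Big\{\tfrac12\inprod{X}{\cQ X}+\inprod{C}{X}\ \Big|\ \cA X=b,\ X\in\Sn_+\Big\},\\
({\bf D})\quad &\min\Big\{\tfrac12\inprod{W}{\cQ W}-\inprod{b}{y}\ \Big|\ \cA^*y-\cQ W+S=C,\ S\in\Sn_+,\ W\in\Ran(\cQ)\Big\},
\end{align*}
where $\cQ$ is self-adjoint and positive semidefinite and $\cA:\Sn\to\R^m$ is linear. Polyhedral constraints on $X$ are covered as well, since their slack variables can be placed on the diagonal of a larger matrix.

Some of the most successful solvers for large problems of this kind apply the augmented Lagrangian method (ALM) to ({\bf D}) \cite{ZST,LST}. Given a multiplier $\widehat X$ and a penalty $\sigma>0$, one eliminates $S$ and is left with minimizing
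\begin{equation}\label{eq:sub}
\varphi(W,y)=\frac1\sigma\Big(\frac12\inprod{W}{\cQ W}-\inprod{b}{y}\Big)+\frac12\big\|\Pi(\cA^*y-\cQ W-C+\sigma^{-1}\widehat X)\big\|^2 .
\end{equation}
The solver {\sc Qsdpnal} of Li, Sun and Toh \cite{LST} starts with a first order method (Phase I). It then runs the ALM and minimizes \eqref{eq:sub} by a regularized semismooth Newton method with an Armijo line search (Phase II). On problems with polyhedral constraints it returns to Phase I when progress is poor. Li, Sun and Toh argue from extensive experiments that second order information is needed on degenerate problems, and that a robust solver should combine methods of both orders.

The existing theory does not explain these observations. The outer iterations of the ALM converge fast under a second order growth condition \cite{LST,CST}, but the cost lies in the inner iterations. The classical rate for those requires constraint nondegeneracy \cite{QS,ZST,LST}, and so excludes the problems in question. Later work replaces nondegeneracy by a local error bound together with strict complementarity or smoothness along a manifold \cite{HTPW,DHDW}, or by weaker regularity conditions together with a correction step \cite{FDL}. For polyhedral projections, regularity assumptions were removed in \cite{DFL}. For spectrahedra, Im et al.\ \cite{IJMTW} relate degeneracy to the ill-conditioning of the Newton systems. To our knowledge, the best rate available for a semismooth Newton method on a general function \eqref{eq:sub} is the $O(1/k)$ of \cite{ADPS}, which is also the rate of the gradient method. For the ALM as a whole, first order inner solvers give an $\widetilde O(1/\varepsilon)$ complexity \cite{LZ}, and a Newton ALM with a barrier term has an $O(1/\varepsilon)$ complexity \cite{ZDLD}.

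We ask how much the Newton steps gain on a degenerate problem, and whether combining the two phases gains anything more. Our answers are as follows.
\begin{enumerate}
\item On every subproblem with bounded level sets, a safeguarded semismooth Newton method converges at the rate $o(k^{-3})$ (Theorem \ref{thm:fixed}). If the minimizer is unique and the growth has order $p>2$, then the method reaches the accuracy $\varepsilon$ in $O(\varepsilon^{-(1-2/p)/3})$ steps. This is the cube root of the bound for the gradient method. Acceleration with restarts gives the square root \cite{RdA}.
\item The exponent $3$ cannot be improved, with or without the safeguard (Theorem \ref{thm:chain}). In particular, the Newton method of \cite{LST} can converge sublinearly under Slater's condition, already for $n=4$ and $m=2$.
\item In the worst case over subproblems of a given size, each phase alone has the rate $\Theta(k^{-2})$. Alternating them gives $\widetilde O(k^{-5/2})$, and nesting the alternation gives $O(k^{-3+\delta})$ for any $\delta>0$ (Theorems \ref{thm:uniform} and \ref{thm:disk}).
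\item The resulting ALM finds an $\varepsilon$-KKT point in $O(\varepsilon^{-2/3-\delta})$ steps in total, assuming only that a KKT point exists (Theorem \ref{thm:alm}).
\end{enumerate}

These results have the following limits. The safeguard changes the generalized Jacobian of $\Pi$ at pairs of small eigenvalues. Without it, we prove the rate $o(1/k)$ and a cubic rate in terms of the sum of the step lengths, but not $o(k^{-3})$. We count gradient and Newton steps, not the work inside the linear solver. Our constants depend on the dimensions and are not explicit. Interior-point methods \cite{Toh} need only a logarithmic number of steps; our subject is the methods based on $\Pi$, whose Newton systems can exploit low rank.

The closest result for smooth functions is due to Doikov, Mishchenko and Nesterov \cite{DMN}. They obtain $O(k^{-3})$ for a regularized Newton method from a quartic upper model, assuming a Lipschitz third derivative. The function \eqref{eq:sub} is not twice differentiable, and we use its spectral and semialgebraic structure instead. The device of following a curve of worst points comes from the first order {\L}ojasiewicz theory \cite{Kur,BDLM}, and Proposition \ref{prop:sard} is a second order counterpart of Yomdin's bound on near-critical values \cite{Yom}. The weights in the safeguard are those of the linearized complementarity condition in \cite{AHO}, taken at a shifted primal matrix. Our first example is built on a chain of constraints of the kind used by Sturm \cite{Sturm}. Slow descent along curved valleys is familiar for nonconvex functions \cite{Jarre}.

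Section \ref{sec:ssn} introduces the Newton method and proves its rate on a fixed subproblem. Section \ref{sec:two} treats the two-phase method and the total complexity of the ALM. The lower bounds are in Section \ref{sec:lower}, and Section \ref{sec:concl} concludes.

We write $t^+=\max\{t,0\}$ and use $\circ$ for the Hadamard product. Matrices in $\Sn$ and their eigenvector matrices carry the Frobenius norm, and linear maps carry the operator norm. The symbol $\widetilde O$ hides logarithmic factors. We shall use three standard facts about semialgebraic sets \cite{BCR,vdD}.
\begin{enumerate}
\item[(S1)] A set defined by a first order formula in polynomial inequalities is semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
\item[(S2)] In a semialgebraic family of subsets of $\R$, the number of connected components is bounded. In a semialgebraic family of functions $u:(0,1)\to\R$, one can remove a bounded number of points from $(0,1)$ so that on each remaining interval $u$ is $C^2$ and each of $u,\dot u,\ddot u$ has constant sign (positive, negative or zero).
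\item[(S3)] A bounded semialgebraic function on $(0,v_0)$ equals, near $0$, a convergent power series in $v^{1/j}$ for some positive integer $j$.
\end{enumerate}

\section{A semismooth Newton method for the inner subproblems}\label{sec:ssn}

In this section, we consider functions of the form
\begin{equation}\label{eq:class}
\varphi(z)=q(z)+\tfrac12\norm{\Pi(M(z))}^2,\qquad M(z)=\cB z+B_0,\qquad z\in\R^N,
\end{equation}
where $q$ is a convex quadratic function with Hessian $\cG$, the map $\cB:\R^N\to\Sn$ is linear, and $B_0\in\Sn$. This class contains \eqref{eq:sub} and is closed under the addition of proximal terms. For a starting point $z^0$, let
\[
\cL=\{z\mid\varphi(z)\le\varphi(z^0)\},\qquad R=\operatorname{diam}\cL,\qquad \varphi^*=\inf\varphi .
\]
Given $\Lambda\ge1$, we call the pair $(\varphi,z^0)$ \emph{$\Lambda$-admissible} if $\norm{\cG}$, $\norm{\cB}$ and $R$ are at most $\Lambda$. Such a $\Lambda$ exists whenever $\varphi$ has bounded level sets. For \eqref{eq:sub} this is the case under Slater's condition, that is, when $\cA$ is onto and ({\bf P}) has a positive definite feasible point \cite[Section 3]{LST}. For an admissible pair, $\nabla\varphi$ is Lipschitz with constant $L=\Lambda+\Lambda^2$, and
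\begin{equation}\label{eq:basic}
\varphi(z)-\varphi^*\le R\,\norm{\nabla\varphi(z)}\le LR^2,\qquad z\in\cL .
\end{equation}
We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that depends only on $n$, $N$, $\Lambda$ and the parameters of the algorithm.

\subsection{The algorithm}

Fix $\tau,\zeta\in(0,1]$. Let $M=P\Diag(\lambda)P^T$ with $P$ orthogonal, and let $\rho>0$. With the convention $0/0=0$, define
\[
\Sigma^0_{ij}=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|},\qquad
\overline\Sigma_{ij}=\frac{\lambda_i^++\lambda_j^++\rho}{|\lambda_i|+|\lambda_j|+\rho},\qquad
\Sigma_{ij}=\begin{cases}\overline\Sigma_{ij}&\text{if }|\lambda_i|+|\lambda_j|\le\zeta,\\ \Sigma^0_{ij}&\text{otherwise.}\end{cases}
\]
These weights satisfy
\begin{equation}\label{eq:weights}
0\le\Sigma^0_{ij}\le\Sigma_{ij}\le\overline\Sigma_{ij}\le1,\qquad
\overline\Sigma_{ij}\le\Sigma^0_{ij}+\frac{\rho}{|\lambda_i|+|\lambda_j|+\rho},\qquad
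\overline\Sigma_{ij}\le\Sigma_{ij}+\frac\rho\zeta .
\end{equation}
Let $U^0(F)=P(\Sigma^0\circ(P^TFP))P^T$, and define $U$ and $\overline U$ in the same way from $\Sigma$ and $\overline\Sigma$. These operators do not depend on the choice of $P$. The operator $U^0$ is the generalized Jacobian of $\Pi$ used in \cite{ZST,LST}, and it is the derivative of $\Pi$ when $M$ is nonsingular.

At a point $z$ with $g=\nabla\varphi(z)\ne0$, we take $M=M(z)$ and $\rho=\tau\norm g$, and set
\[
H^0(z)=\cG+\cB^*U^0\cB+\rho I,\qquad H(z)=\cG+\cB^*U\cB+\rho I .
\]

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm SSN: A safeguarded semismooth Newton method.}\\[4pt]
Choose $\mu\in(0,1/2)$, $\beta\in(0,1)$, $\bar\alpha\in[0,1]$ and $z^0$. For $k=0,1,\dots$, let $g=\nabla\varphi(z^k)$. If $g=0$, put $z^{k+1}=z^k$. Otherwise do the following.
\begin{description}
\item[Step 1.] Let $d=-H^0(z^k)^{-1}g$. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
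\[\varphi(z^k+\alpha d)\le\varphi(z^k)+\mu\alpha\inprod gd .\]
\item[Step 2.] If $\alpha_k<\bar\alpha$, recompute $d$ and $\alpha_k$ as in Step 1 with $H(z^k)$ in place of $H^0(z^k)$.
\item[Step 3.] Put $z^{k+1}=z^k+\alpha_kd$.
\end{description}}}
\medskip

For $\bar\alpha=0$, Step 2 is never used and we obtain the standard method. The operators $H$ and $H^0$ coincide unless $M$ has an eigenvalue in $[-\zeta,0]$. The safeguard also keeps the low rank structure of $U^0$. Indeed, $\Sigma_{ij}=0$ when $\lambda_i,\lambda_j<-\zeta$, so one application of $U$ costs $O(n^2)$ operations for each eigenvalue that is at least $-\zeta$.

Our analysis is carried out in terms of
\[
\nu(z)=\inprod{g}{H(z)^{-1}g},\qquad \omega(z)=\rho\,\nu(z),
\]
with $\nu=\omega=0$ where $g=0$. Thus $\nu$ is the squared Newton decrement. By (S1), $\omega$ is a semialgebraic function of $z$ and the data $(q,\cB,B_0)$ jointly. On $\cL$ we have $\rho\lesssim1$ and $\norm H\lesssim1$. Hence $\rho^2\lesssim\nu$, and so
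\begin{equation}\label{eq:omega}
\norm g^2\lesssim\omega^{2/3}\lesssim\nu .
\end{equation}

\subsection{The progress made in one iteration}

The following lemma gives a quartic upper model for $\frac12\norm{\Pi(\cdot)}^2$. Its constants do not depend on the dimension or on any spectral gap.

\begin{lemma}\label{lem:model}
Let $M,F\in\Sn$, $\rho>0$ and $\chi=\inprod F{\overline UF}$. Then
\[
\tfrac12\norm{\Pi(M+F)}^2\le\tfrac12\norm{\Pi(M)}^2+\inprod{\Pi(M)}F+\chi+\frac{\chi^2}{4\rho^2}.
\]
\end{lemma}

\begin{proof}
We may assume that $M$ is diagonal. Write $X=\Pi(M)=\Diag(x)$ and $S=\Pi(-M)=\Diag(s)$. Put $a_{ij}=x_i+x_j+s_i+s_j+\rho$ and $Y_{ij}=F_{ij}/a_{ij}$. The matrix $S'=(I-Y)S(I-Y)$ is positive semidefinite. Since $\norm{\Pi(\cdot)}$ is the distance to $-\Sn_+$, we have
\[
\norm{\Pi(M+F)}\le\norm{M+F+S'}=\norm{X+E},\qquad E=F+S'-S .
\]
The identity $1-\overline\Sigma_{ij}=(s_i+s_j)/a_{ij}$ gives $E=\overline\Sigma\circ F+YSY$. Because $XS=0$,
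\[
\inprod X{E-F}=\inprod X{YSY}=\frac12\sum_{i,j}(x_is_j+x_js_i)Y_{ij}^2\le\frac12\sum_{i,j}\overline\Sigma_{ij}(1-\overline\Sigma_{ij})F_{ij}^2 .
\]
Moreover, $\overline\Sigma_{ij}\ge\rho/a_{ij}$ yields
\[
\norm{YSY}\le\tr(YSY)=\frac12\sum_{i,j}(s_i+s_j)Y_{ij}^2\le\frac12\sum_{i,j}\frac{F_{ij}^2}{a_{ij}}\le\frac{\chi}{2\rho}.
\]
Hence $\frac12\norm E^2\le\sum_{i,j}\overline\Sigma_{ij}^2F_{ij}^2+\chi^2/(4\rho^2)$. It remains to expand $\frac12\norm{X+E}^2$ and to use $t^2+\frac12t(1-t)\le t$ for $t\in[0,1]$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $(\varphi,z^0)$ be $\Lambda$-admissible, and let $z\in\cL$ with $g=\nabla\varphi(z)\ne0$.
\begin{enumerate}
\item[\rm(a)] Along $-H^{-1}g$, the Armijo step length satisfies $\alpha\gtrsim(\rho^2/\nu)^{1/3}$, and the decrease in $\varphi$ is $\gtrsim\omega^{2/3}$.
\item[\rm(b)] Along $-(H^0)^{-1}g$, the Armijo step length $\alpha$ gives a decrease $\gtrsim\max\{\alpha\omega^{2/3},\omega\}$.
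\end{enumerate}
In particular, if $\bar\alpha>0$, then one iteration of Algorithm SSN leads from $z$ to a point $z'$ with
\begin{equation}\label{eq:decrease}
\varphi(z)-\varphi(z')\gtrsim\omega(z)^{2/3}\gtrsim\norm{\nabla\varphi(z)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
(a) Let $d=-H^{-1}g$ and $c=\Lambda^2/\zeta$. By the last inequality in \eqref{eq:weights},
\[
\inprod d{\cG d}+\inprod{\cB d}{\overline U\cB d}\le c\inprod d{Hd}=c\nu .
\]
Lemma \ref{lem:model} therefore gives
\[
\varphi(z+td)\le\varphi(z)-t\nu+ct^2\nu+\frac{c^2t^4\nu^2}{4\rho^2}.
\]
So the Armijo test holds whenever $t\le1/(4c)$ and $t^3\le\rho^2/(c^2\nu)$. Since $\rho^2\lesssim\nu$, we get $\alpha\gtrsim(\rho^2/\nu)^{1/3}$. The decrease is at least $\mu\alpha\nu\gtrsim(\rho\nu)^{2/3}$.

(b) Let $d=-(H^0)^{-1}g$. From $\rho I\preceq H^0\preceq H$ we obtain $-\inprod gd\ge\nu$ and $-\inprod gd\ge\rho\norm d^2$. By the second inequality, the Armijo test holds for $t\le\rho/L$, so $\alpha\gtrsim\rho$. The decrease is at least $\mu\alpha\nu$, and \eqref{eq:omega} completes the proof.
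\end{proof}

\subsection{A {\L}ojasiewicz inequality for the Newton decrement}

We now bound $\omega$ from below. The idea is to test the Newton matrix on the velocity of a curve along which $\varphi$ changes at a constant speed. In that direction, the Newton matrix is only as large as the gradient.

\begin{lemma}\label{lem:curve}
Let $z(t)$, $P(t)$ and $\lambda(t)$ be $C^2$ on an open interval, with $P$ orthogonal and $M(z)=P\Diag(\lambda)P^T$. Suppose that each $\lambda_i$ has constant sign and that $\frac{d}{dt}\varphi(z(t))$ equals a constant $\gamma>0$. Put $r_i=|\lambda_i|^{1/2}$. If $\norm\cB\le\Lambda$, then
\begin{equation}\label{eq:curve}
\gamma^2\lesssim\omega(z)\Big(\norm{\ddot z}+\norm{\dot z}^2+\norm{\dot z}\norm{\dot P}+\norm{\dot r}^2\Big).
\end{equation}
Moreover, $|\dot\lambda_i|\le\Lambda\norm{\dot z}$ for all $i$.
\end{lemma}

\begin{proof}
The matrix $\Omega=P^T\dot P$ is skew-symmetric, and $F=P^T(\cB\dot z)P$ has the entries
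\[
F_{ii}=\dot\lambda_i,\qquad F_{ij}=\Omega_{ij}(\lambda_j-\lambda_i)\quad(i\ne j).
\]
This proves the last assertion. The same computation applies to $\Pi(M(z))$, with $\lambda^+$ in place of $\lambda$. We have $\lambda_j^+-\lambda_i^+=\Sigma^0_{ij}(\lambda_j-\lambda_i)$, and the derivative of $\lambda_i^+$ is $\Sigma^0_{ii}\dot\lambda_i$ because the signs are constant. Thus $\frac d{dt}\Pi(M(z))=U^0\cB\dot z$, and $g=\nabla\varphi(z)$ satisfies $\dot g=(H^0-\rho I)\dot z$. Differentiating $\inprod g{\dot z}=\gamma$, we find
\[
\inprod{\dot z}{H^0\dot z}=\rho\norm{\dot z}^2-\inprod g{\ddot z}\le\rho\big(\norm{\dot z}^2+\tau^{-1}\norm{\ddot z}\big).
\]
By \eqref{eq:weights} and $\dot\lambda_i^2=4|\lambda_i|\dot r_i^2$,
\[
\inprod{\dot z}{(H-H^0)\dot z}\le\rho\sum_{i,j}\frac{F_{ij}^2}{|\lambda_i|+|\lambda_j|+\rho}
\le\rho\Big(\sum_{i\ne j}|F_{ij}||\Omega_{ij}|+2\norm{\dot r}^2\Big)
\le\rho\big(\Lambda\norm{\dot z}\norm{\dot P}+2\norm{\dot r}^2\big).
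\]
Finally, $\gamma^2=\inprod g{\dot z}^2\le\nu\inprod{\dot z}{H\dot z}$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{prop}\label{prop:loj}
Suppose that $\varphi$ has bounded level sets. Then there exist $\theta\in(0,1/2)$ and $c,v_0>0$ such that
\begin{equation}\label{eq:loj}
\omega(z)\ge c\,(\varphi(z)-\varphi^*)^{2-\theta}\qquad\text{whenever }\varphi(z)-\varphi^*\le v_0 .
\end{equation}
If the minimizer $z^*$ is unique and $\norm{z-z^*}^p=O(\varphi(z)-\varphi^*)$ near $z^*$ for some $p>2$, then one can take $\theta=1/p$.
\end{prop}

\begin{proof}
For $v\in(0,1)$, let $\underline\omega(v)=\inf\{\omega(z)\mid\varphi(z)=\varphi^*+v\}$. This number is positive by \eqref{eq:basic} and \eqref{eq:omega}. Using (S1), select a semialgebraic curve $z(v)$ with
\[
\varphi(z(v))=\varphi^*+v,\qquad \omega(z(v))\le2\underline\omega(v),
\]
together with a semialgebraic eigenvalue decomposition $(P(v),\lambda(v))$ of $M(z(v))$. All these functions are bounded. By (S3), $z(v)$ tends to a minimizer $\bar z$ as $v\downarrow0$, and $\norm{z(v)-\bar z}=O(v^\theta)$ for some $\theta\in(0,1/2)$. Under the growth assumption, this holds with $\theta=1/p$. Termwise differentiation of the series gives
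\[
\norm{\dot z}=O(v^{\theta-1}),\qquad\norm{\ddot z}=O(v^{\theta-2}),\qquad\norm{\dot P}=O(v^{-1}),\qquad|\dot\lambda_i|=O(|\lambda_i|/v).
\]
For small $v$, Lemma \ref{lem:curve} applies with $\gamma=1$. If $\lambda_i\not\equiv0$, then
\[
\dot r_i^2=\frac{\dot\lambda_i^2}{4|\lambda_i|}=O(|\dot\lambda_i|/v)=O(\norm{\dot z}/v)=O(v^{\theta-2}).
\]
Thus the bracket in \eqref{eq:curve} is $O(v^{\theta-2})$, and $\underline\omega(v)\ge cv^{2-\theta}$.
\end{proof}

\subsection{The rate of convergence}

We are ready for the main result of this section.

\begin{theorem}\label{thm:fixed}
Suppose that $\varphi$ in \eqref{eq:class} has bounded level sets. Let $\theta$ be as in Proposition \ref{prop:loj}, and let $\{z^k\}$ be generated by Algorithm SSN from any starting point.
\begin{enumerate}
\item[\rm(a)] If $\bar\alpha>0$, then
\[
\varphi(z^k)-\varphi^*=O\big(k^{-3/(1-2\theta)}\big)=o(k^{-3}).
\]
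For a unique minimizer with growth of order $p>2$, the rate is $O(k^{-3p/(p-2)})$.
\item[\rm(b)] If $\bar\alpha=0$, then $\varphi(z^k)-\varphi^*$ is both $O\big((\sum_{j<k}\alpha_j)^{-3/(1-2\theta)}\big)$ and $O(k^{-1/(1-\theta)})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $v_k=\varphi(z^k)-\varphi^*$, which we may assume to be positive for all $k$. In both cases, Lemma \ref{lem:step}, \eqref{eq:omega} and \eqref{eq:basic} give $v_k-v_{k+1}\gtrsim v_k^3$. So $v_k\to0$, and \eqref{eq:loj} applies for large $k$. For any $s>0$, convexity of $v\mapsto v^{-s}$ gives
\[
v_{k+1}^{-s}-v_k^{-s}\ge s\,v_k^{-1-s}(v_k-v_{k+1}).
\]
Take $s=(1-2\theta)/3$, so that $1+s=\frac23(2-\theta)$. By Lemma \ref{lem:step} and \eqref{eq:loj}, the right side is eventually bounded below by a positive constant in case (a), and by a positive multiple of $\alpha_k$ in case (b). In case (b) it is also bounded below by a positive constant if we take $s=1-\theta$. Summing over $k$ proves the three bounds.
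\end{proof}

\begin{remark}\label{rmk:cg}
The linear systems may be solved inexactly. Suppose that the conjugate gradient method is started at zero and is stopped, after at least one step, once $\norm{Hd+g}\le\norm g^{3/2}$. Then $\tilde\nu=-\inprod gd=\inprod d{Hd}$ satisfies $\tilde\nu\ge\norm g^2/\norm H$ and $\nu-\tilde\nu\le\norm{Hd+g}^2/\rho\lesssim\tilde\nu$. The same holds for $H^0$. The proof of Lemma \ref{lem:step} then goes through with $\tilde\nu$ in place of $\nu$, and all our upper bounds remain valid.
\end{remark}

\begin{remark}
Algorithm SNCG in \cite{LST} regularizes only the variable $y$ and caps the regularization parameter. For a fixed function \eqref{eq:sub}, its Newton matrix is within constant factors of $H^0$ on $\cL$, because $\cQ$ is positive definite on $\Ran(\cQ)$. Hence Theorem \ref{thm:fixed}(b) also holds for that algorithm, with the linear systems solved as in Remark \ref{rmk:cg}.
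\end{remark}

\section{A two-phase augmented Lagrangian method and its complexity}\label{sec:two}

The constants in Theorem \ref{thm:fixed} depend on the subproblem, and the subproblem changes at each outer iteration. To analyze the ALM we need bounds that are uniform in the data. Throughout this section, $\bar\alpha>0$.

\subsection{The values at which Newton steps are slow}

The next proposition is a uniform substitute for \eqref{eq:loj}. It shows that $\omega$ can be small only while $\varphi$ passes through a bounded number of short intervals.

\begin{prop}\label{prop:sard}
Let $(\varphi,z^0)$ be $\Lambda$-admissible and let $\xi>0$. Then the set
\[
T_\xi=\{\varphi(z)\mid z\in\cL,\ \omega(z)\le\xi\}
\]
has $\lesssim1$ connected components, and each of them has length $\lesssim\sqrt{R\xi}$.
\end{prop}

\begin{proof}
The sets $T_\xi$ form a semialgebraic family indexed by $(q,\cB,B_0,z^0,\xi)$, so the first assertion follows from (S2).

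Let $(a,a+\gamma)\subset T_\xi$ with $\gamma>0$. For $t\in(0,1)$, select $z(t)\in\cL$ with $\varphi(z(t))=a+\gamma t$ and $\omega(z(t))\le\xi$, and select an eigenvalue decomposition $(P(t),\lambda(t))$ of $M(z(t))$. By (S1), this can be done semialgebraically in $(t,a,\gamma,q,\cB,B_0,z^0,\xi)$. Put $r_i=|\lambda_i|^{1/2}$. By (S2), there is an interval $I$ with $|I|\gtrsim1$ on which every coordinate $u$ of $(z,P,\lambda,r)$ is $C^2$ and each of $u,\dot u,\ddot u$ has constant sign.

Let $I'$ be the middle third of $I$, and let $\osc u=\sup_Iu-\inf_Iu$. Since $u$ and $|\dot u|$ are monotone on $I$,
\[
\int_{I'}|\ddot u|\,dt\le\sup_{I'}|\dot u|\le\frac{3\osc u}{|I|}.
\]
The coordinates of $z$ have oscillation at most $R$, and those of $P$ at most $2$. As the coordinates of $z$ are monotone, $\osc\lambda_i\le\Lambda\int_I\norm{\dot z}\,dt\lesssim R$, and hence $\osc r_i\lesssim\sqrt R$. So there is a point of $I'$ at which
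\[
\norm{\ddot z}\lesssim R,\qquad\norm{\dot z}\lesssim R,\qquad\norm{\dot P}\lesssim1,\qquad\norm{\dot r}^2\lesssim R .
\]
Since $R\le\Lambda$, Lemma \ref{lem:curve} gives $\gamma^2\lesssim\xi R$.
\end{proof}

This suggests a role for the first order phase: it only has to carry the iterates across these intervals. We call a \emph{round} any move that does not increase $\varphi$ (Phase I), followed by $K\ge1$ iterations of Algorithm SSN (Phase II).

\begin{lemma}\label{lem:rounds}
There is an integer $J_0\lesssim1$ with the following property. If $(\varphi,z^0)$ is $\Lambda$-admissible and at least $J_0$ rounds are performed starting from $z^0$, then one of the Phase I moves decreases $\varphi$ by an amount $\lesssim R^2/K^3$.
\end{lemma}

\begin{proof}
We may assume $R>0$. For $s\ge1$, let $\xi(s)=R^3/s^6$. Consider the Phase II iterations that start at a point with $\xi(2s)<\omega\le\xi(s)$. Their starting values lie in $T_{\xi(s)}$, which consists of $\lesssim1$ intervals of length $\lesssim R^2/s^3$. Since $\varphi$ never increases, \eqref{eq:decrease} shows that any two of these values differ by an amount $\gtrsim R^2/s^4$. So the number of such iterations is $\lesssim s$. By \eqref{eq:decrease} and \eqref{eq:basic}, the number of iterations with $\omega>\xi(1)$ is $\lesssim1$. Summing over powers of two, we obtain a constant $c_0\lesssim1$ such that, for every $s\ge1$, at most $c_0s$ Phase II iterations start at a point with $\omega>\xi(s)$.

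If $K<2c_0$, the assertion follows from \eqref{eq:basic}. Otherwise take $s=K/(2c_0)$. Then Phase II of every round visits a value in $T_{\xi(s)}$. Let $J_0$ exceed the bound on the number of components in Proposition \ref{prop:sard}. Two different rounds must visit the same component. A Phase I move lies between these two visits, and its decrease is at most the length of that component, which is $\lesssim R^2/K^3$.
\end{proof}

\subsection{Alternating the two phases}

We use Phase I to minimize $\varphi$ plus a proximal term, as is common in first order schemes \cite{LMH}. That problem again has the form \eqref{eq:class}, so it can in turn be given to a two-phase method. Let
\[
a_\ell=3-2^{-\ell},\qquad\text{so that}\qquad a_0=2,\quad a_1=\tfrac52,\quad a_\ell=\tfrac12(3+a_{\ell-1}).
\]

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm $\TP_\ell(\varphi,z,K)$: A two-phase method of depth $\ell$.}\\[4pt]
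Let $K\ge2$ and $J=\lceil\log K\rceil$. If $\ell=0$, return the result of $K$ steps of the accelerated gradient method \cite{BT} from $z$, with step length $1/(\norm\cG+\norm\cB^2)$. If $\ell\ge1$, put $\eta=JK^{-a_{\ell-1}}$, repeat the following round $J$ times, and return $z$.
\begin{description}
\item[Phase I.] Compute $u=\TP_{\ell-1}\big(\varphi+\frac\eta2\norm{\cdot-z}^2,\,z,\,K\big)$. If $\varphi(u)\le\varphi(z)$, replace $z$ by $u$.
\item[Phase II.] Replace $z$ by the result of $K$ iterations of Algorithm SSN for $\varphi$, started at $z$.
\end{description}}}
\medskip

Thus $\TP_1$ alternates $K$ accelerated gradient steps with $K$ Newton steps. By induction, $\TP_\ell$ takes at most $(\ell+1)J^\ell K$ steps, where a \emph{step} is an iteration of either the accelerated gradient method or Algorithm SSN. We count $\ell$ among the parameters on which constants may depend.

\begin{theorem}\label{thm:uniform}
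Let $(\varphi,z^0)$ be $\Lambda$-admissible.
\begin{enumerate}
\item[\rm(a)] The iterates of Algorithm SSN satisfy $\varphi(z^k)-\varphi^*\lesssim R^2/k^2$ for all $k\ge1$.
\item[\rm(b)] For all $\ell\ge0$ and $K\ge2$,
\[
\varphi\big(\TP_\ell(\varphi,z^0,K)\big)-\varphi^*\lesssim R^2\sqrt J\,K^{-a_\ell}.
\]
\end{enumerate}
In terms of the total number $k$ of steps, $\TP_1$ has the rate $\widetilde O(k^{-5/2})$, and $\TP_\ell$ has the rate $O(k^{-3+\delta})$ whenever $2^{-\ell}<\delta$.
\end{theorem}

\begin{proof}
(a) By \eqref{eq:basic}, we may assume $k\ge2J_0$. Let $K=\lfloor k/(2J_0)\rfloor$ and $v=\varphi(z^k)-\varphi^*$. View the first $2J_0K$ iterations as $J_0$ rounds in which Phase I also consists of $K$ iterations. By \eqref{eq:decrease} and \eqref{eq:basic}, each Phase I decreases $\varphi$ by an amount $\gtrsim Kv^2/R^2$. Lemma \ref{lem:rounds} gives $Kv^2/R^2\lesssim R^2/K^3$, which is the claim.

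(b) We use induction on $\ell$, for all $\Lambda$ at once. For $\ell=0$, the error is at most $2LR^2/(K+1)^2$ by \cite[Theorem 4.4]{BT}. Let $\ell\ge1$. The method never increases $\varphi$, so by \eqref{eq:basic} we may assume that $K$, and hence $J$, exceeds any given constant.

Consider a round that starts at $z$. Put
\[
\widehat\varphi=\varphi+\tfrac\eta2\norm{\cdot-z}^2,\qquad\Gamma=\widehat\varphi(z)-\min\widehat\varphi .
\]
The level set $\{\widehat\varphi\le\widehat\varphi(z)\}$ is contained in $\cL$, and $\eta\le1$. So $(\widehat\varphi,z)$ is $(\Lambda+1)$-admissible. By strong convexity, the squared diameter of this level set is at most $8\Gamma/\eta$. The induction hypothesis gives
\[
\widehat\varphi(u)-\min\widehat\varphi\lesssim\frac\Gamma\eta\sqrt J\,K^{-a_{\ell-1}}=\frac\Gamma{\sqrt J}.
\]
For large $J$ it follows that $\varphi(z)-\varphi(u)\ge\widehat\varphi(z)-\widehat\varphi(u)\ge\Gamma/2$. Since $J\ge J_0$, Lemma \ref{lem:rounds} shows that $\Gamma\lesssim R^2/K^3$ in some round.

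In that round, let $v=\varphi(z)-\varphi^*$ and let $z^*$ minimize $\varphi$. Evaluating $\widehat\varphi$ at $z+t(z^*-z)$ gives $\Gamma\ge tv-\eta t^2R^2/2$ for $t\in[0,1]$. With $t=\min\{1,v/(\eta R^2)\}$ we obtain
\[
v\le2\Gamma+R\sqrt{2\eta\Gamma}\lesssim R^2K^{-3}+R^2\sqrt J\,K^{-(3+a_{\ell-1})/2}\lesssim R^2\sqrt J\,K^{-a_\ell}.
\]
The error of the final point is at most $v$.
\end{proof}

We show in Section \ref{sec:disk} that the exponent $2$ cannot be improved for either phase alone.

\subsection{The total complexity of the ALM}

We now return to ({\bf P}) and ({\bf D}). For $z=(W,y)\in\Ran(\cQ)\times\R^m$, let
\[
q_0(z)=\tfrac12\inprod W{\cQ W}-\inprod by,\qquad\cB z=\cA^*y-\cQ W,
\]
so that $\nabla q_0(z)+\cB^*X=(\cQ W-\cQ X,\ \cA X-b)$. We call $(z,X,S)$ an \emph{$\varepsilon$-KKT point} if
\[
X,S\in\Sn_+,\qquad\inprod XS=0,\qquad\norm{\nabla q_0(z)+\cB^*X}+\norm{\cB z+S-C}\le\varepsilon .
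\]
A KKT point corresponds to $\varepsilon=0$. As the outer method we use Rockafellar's proximal version of the ALM \cite{Roc}, which allows us to dispense with Slater's condition.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm ALM: A two-phase augmented Lagrangian method.}\\[4pt]
Fix $\ell\ge1$ and let $(z^0,X^0,S^0)=0$. For $k=0,1,\dots$, put $\sigma_k=2^k$, $M_k(z)=\cB z-C+X^k/\sigma_k$ and
\[
\varphi_k(z)=\frac{q_0(z)}{\sigma_k}+\frac{\norm{z-z^k}^2}{2\sigma_k^2}+\frac12\norm{\Pi(M_k(z))}^2 .
\]
\begin{description}
\item[Step 1.] Start from $z=z^k$. For $i=1,2,\dots$, replace $z$ by $\TP_\ell(\varphi_k,z,K_i)$, where $K_i=\lceil(i+1)\sigma_k^{2/a_\ell}\rceil$, until $\norm{\nabla\varphi_k(z)}\le\sigma_k^{-3}$. Call the result $z^{k+1}$.
\item[Step 2.] Put $X^{k+1}=\sigma_k\Pi(M_k(z^{k+1}))$ and $S^{k+1}=\Pi(-M_k(z^{k+1}))$.
\end{description}}}
\medskip

\begin{theorem}\label{thm:alm}
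Suppose that a KKT point exists, and let $\varepsilon\in(0,1/2)$. Then Algorithm ALM produces an $\varepsilon$-KKT point after a total of
\[
O\big(\varepsilon^{-2/a_\ell}\log^{\ell+2}(1/\varepsilon)\big)
\]
gradient and Newton steps. This is $\widetilde O(\varepsilon^{-4/5})$ for $\ell=1$, and it is $O(\varepsilon^{-2/3-\delta})$ for any given $\delta>0$ when $\ell$ is large enough. The constant depends only on $n$, $m$, the parameters of the algorithm, and a bound on the norms of the data and of one KKT point.
\end{theorem}

\begin{proof}
All constants below depend only on the quantities listed. The argument is an induction on $k$, which also shows that Step 1 terminates.

We first bound the outer iterates. Let $w=(z,X)$, and consider the monotone operator
\[
\cT(w)=\big(\nabla q_0(z)+\cB^*X,\ \ C-\cB z+N_{\Sn_+}(X)\big),
\]
where $N_{\Sn_+}$ is the normal cone. The KKT point gives a zero $w^*$ of $\cT$. The matrices $X^{k+1}$ and $S^{k+1}$ are positive semidefinite and orthogonal to each other, so $-S^{k+1}\in N_{\Sn_+}(X^{k+1})$. With $e^k=\sigma_k^2\nabla\varphi_k(z^{k+1})$, Step 2 gives
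\begin{equation}\label{eq:res}
\nabla q_0(z^{k+1})+\cB^*X^{k+1}=\frac{z^k+e^k-z^{k+1}}{\sigma_k},\qquad
C-\cB z^{k+1}-S^{k+1}=\frac{X^k-X^{k+1}}{\sigma_k}.
\end{equation}
Hence $w^k+(e^k,0)\in w^{k+1}+\sigma_k\cT(w^{k+1})$, and monotonicity yields
\[
\norm{w^{k+1}-w^*}\le\norm{w^k-w^*}+\norm{e^k}\le\norm{w^k-w^*}+2^{-k}.
\]
So $\norm{w^k}=O(1)$. By \eqref{eq:res}, $(z^k,X^k,S^k)$ is an $O(1/\sigma_k)$-KKT point for $k\ge1$, and this is trivial for $k=0$.

Next we show that the subproblems are uniformly admissible. Write $\sigma=\sigma_k$ and $M_k(z^k)=E-S^k$, where $\norm E=O(1/\sigma)$ by the above. Then
\[
\varphi_k(z^k)\le q_0(z^k)/\sigma+\tfrac12\norm E^2 .
\]
For $Y\in\Sn_+$ we have $\frac12\norm{\Pi(M)}^2\ge\inprod YM-\frac12\norm Y^2$. We apply this with $Y=X^k/\sigma$, and use the convexity of $q_0$ and $\inprod{X^k}{S^k}=0$, to get
\[
\varphi_k(z^k+u)\ge\frac{q_0(z^k)+\inprod{\nabla q_0(z^k)+\cB^*X^k}u+\inprod{X^k}E}\sigma+\frac{\norm u^2-\norm{X^k}^2}{2\sigma^2}.
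\]
It follows that $\sigma^2(\varphi_k(z^k+u)-\varphi_k(z^k))\ge\frac12\norm u^2-O(1+\norm u)$. Therefore all the pairs $(\varphi_k,z^k)$ are $\Lambda$-admissible with one $\Lambda=O(1)$.

Finally we count the steps. No call of $\TP_\ell$ increases $\varphi_k$. If a call starts with the error $v=\varphi_k(z)-\min\varphi_k$, then its level set has squared diameter at most $8\sigma^2v$. By Theorem \ref{thm:uniform}(b), the $i$th call multiplies the error by at most
\[
O\big(\sigma^2K_i^{-a_\ell}\sqrt{\log K_i}\,\big)=O\big(i^{-2}\sqrt{k+i}\,\big).
\]
So after $O(k+1)$ calls, each further call halves the error. The initial error is $O(1)$, and $\norm{\nabla\varphi_k}^2\le2Lv$. Hence Step 1 stops after $O(k+1)$ calls, which take $O((k+1)^{\ell+2}\sigma_k^{2/a_\ell})$ steps together. We sum this over $k\le\log_2(1/\varepsilon)+O(1)$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

In this section, we show that the exponents in Theorems \ref{thm:fixed}(a) and \ref{thm:uniform}(a) are sharp. The parameters of Algorithm SSN are arbitrary but fixed, and the linear systems are solved exactly. In both examples, $M(z^k)$ never has an eigenvalue in $[-1,0]$. Consequently $H=H^0=\nabla^2\varphi+\rho I$ at the iterates, the value of $\bar\alpha\in[0,1]$ plays no role, and Lemma \ref{lem:step}(a) applies to every step.

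The two examples share one mechanism. A Newton step follows the linearization of a violated constraint, and by convexity the constraint is violated again at the end of the step. The method therefore treats an inequality as an equality and moves along a curved boundary in short steps.

\subsection{Sublinear convergence on a fixed subproblem}

Let $m\ge2$ and $p=2^{m+1}$. For $y\in\R^m$, put $y_{m+1}=0$ and define
\begin{equation}\label{eq:chain}
\varphi(y)=\tfrac12\norm{\Pi(M(y))}^2,\qquad M(y)=\Diag(M_1,\dots,M_m),\qquad
M_i=\begin{pmatrix}-y_{i+1}&y_i\\ y_i&-2-y_{i+1}\end{pmatrix}.
\end{equation}
Writing $M(y)=\cA^*y-C$, we see that this is \eqref{eq:sub} with $\cQ=0$, $b=0$, $\widehat X=0$ and $\sigma=1$. Slater's condition holds. Indeed, $\cA^*$ is injective, and $\cA X=0$ for the positive definite block diagonal matrix $X$ with first block $2I$ and $i$th block $2^{i-1}\big(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\big)$ for $i\ge2$. For small gradients, Algorithm SNCG of \cite{LST} with exact linear solves coincides on this function with Algorithm SSN for $\bar\alpha=0$.

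\begin{theorem}\label{thm:chain}
The function \eqref{eq:chain} has the unique minimizer $0$, with $\varphi^*=0$. There is an open set of starting points, with $0$ in its closure, from which the iterates of Algorithm SSN satisfy
\[
\varphi(y^k)\gtrsim k^{-3p/(p-4)}\qquad\text{for all large }k .
\]
\end{theorem}

\begin{proof}
Let $\psi(t)=\sqrt{1+t^2}-1$. The eigenvalues of $M_i$ are
\[
h_i(y)=\psi(y_i)-y_{i+1}\qquad\text{and}\qquad-2-\psi(y_i)-y_{i+1}.
\]
We apply $\psi(y_i)\le y_{i+1}+\sqrt{2\varphi(y)}$ for $i=m,\dots,1$. This shows that the level sets are bounded and that
\begin{equation}\label{eq:growth}
\norm y^p\lesssim\varphi(y)\qquad\text{when }\varphi(y)\le1 .
\end{equation}
In this proof, $\Lambda$ is chosen for the level set $\{\varphi\le1\}$, so the constants depend only on $m$ and the parameters. Near $0$, the second eigenvalue of each block is less than $-1$. So $\varphi=\frac12\norm h^2$ at the points near $0$ where $h>0$ componentwise.

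At such a point, the gradient has the entries $g_{i+1}=\psi'(y_{i+1})h_{i+1}-h_i$, whence $h_i\le\norm g+\norm y\norm h$ for $i<m$. Also, $|y_{i+1}|\le y_i^2+h_i$ and $h_m\le y_m^2$ give $h_m\lesssim|y_1|^{p/2}+\sum_{i<m}h_i$. For small $y$ we conclude that $\norm h\lesssim\norm g+|y_1|^{p/2}$. So there is a constant $\kappa\ge1$ such that, for small $y$ with $h>0$,
\begin{equation}\label{eq:pl}
\varphi(y)\ge\kappa y_1^p\quad\Longrightarrow\quad\varphi(y)\lesssim\norm g^2 .
\end{equation}
For a small $\delta>0$, define
\[
\cV=\{y\mid0<y_1\le\delta,\ \ h(y)>0,\ \ \varphi(y)\le2\kappa y_1^p\}.
\]
We may use $(y_1,h_1,\dots,h_{m-1})$ as coordinates on $\R^m$. If $0<y_1<\delta$ and $h_1=\dots=h_{m-1}=0$, then $0<h_m\le y_1^{p/2}$. Making $h_1,\dots,h_{m-1}$ slightly positive gives interior points of $\cV$ arbitrarily close to $0$.

We claim that $\cV$ is invariant if $\delta$ is small. Let $y\in\cV$ and let $\tilde y=y+\alpha d$ be the next iterate. By \eqref{eq:growth}, both points are close to $0$. From $y_{i+1}\ge y_i^2/4-2\sqrt\kappa\,y_1^{2^m}$ we obtain by induction that $y_i\gtrsim y_1^{2^{i-1}}>0$ for all $i\le m$. Thus the Jacobian $h'$ of $h$ is upper bidiagonal, with the positive diagonal entries $\psi'(y_i)$ and with $-1$ above the diagonal. We have
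\[
H=(h')^Th'+D,\qquad D=\Diag\big(h_i\psi''(y_i)\big)+\rho I\succ0 .
\]
In terms of $\hat h=h+h'd$, the Newton equation reads $Dd=-(h')^T\hat h$. Therefore
\[
\big(I+h'D^{-1}(h')^T\big)\hat h=h .
\]
The matrix on the left is positive definite and its off-diagonal entries are nonpositive. Its inverse is thus entrywise nonnegative, and $\hat h>0$. In particular $d_1<0$, so that $\Delta=y_1-\tilde y_1>0$. Since $\psi''\ge1/2$ near $0$,
\[
h(\tilde y)=h+\alpha h'd+e=(1-\alpha)h+\alpha\hat h+e,\qquad e_i\ge(\alpha d_i)^2/4 .
\]
Hence $h(\tilde y)>0$. Moreover, $\norm{\alpha h'd}^2\le\alpha\nu$ and
\[
\tfrac12\norm{h(\tilde y)-h}^2+\inprod he=\varphi(\tilde y)-\varphi(y)+\alpha\nu\le\alpha\nu .
\]
So $\norm e\le3\sqrt{\alpha\nu}$, and the Armijo condition gives
\begin{equation}\label{eq:quartic}
\Delta^4\lesssim\varphi(y)-\varphi(\tilde y).
\end{equation}
As $p\ge8$, this implies $\Delta\lesssim y_1^{p/4}\le\delta y_1$. Thus $\tilde y_1>0$ and $(\tilde y_1/y_1)^p\ge1-O(\delta)\ge1/2$. If $\varphi(y)\le\kappa y_1^p$, then $\varphi(\tilde y)\le2\kappa\tilde y_1^p$ follows at once. Otherwise Lemma \ref{lem:step}(a), \eqref{eq:omega} and \eqref{eq:pl} give $\varphi(\tilde y)\le(1-c)\varphi(y)$, with $c>0$ independent of $\delta$. In that case the ratio $\varphi/y_1^p$ does not increase when $\delta$ is small. This proves the claim.

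Now start in $\cV$, and let $u_k$ be the first coordinate of $y^k$. By Theorem \ref{thm:fixed} and \eqref{eq:growth}, $u_k$ decreases to $0$, and we have seen that $u_{k+1}\ge u_k/2$. So for each large $k$ there is $j<k$ with $2u_k\le u_j\le4u_k$. By \eqref{eq:quartic} and H\"older's inequality,
\[
u_k\le\sum_{i=j}^{k-1}(u_i-u_{i+1})\lesssim k^{3/4}\varphi(y^j)^{1/4}\lesssim k^{3/4}u_k^{p/4}.
\]
Hence $u_k\gtrsim k^{-3/(p-4)}$, and \eqref{eq:growth} finishes the proof.
\end{proof}

By Theorems \ref{thm:fixed} and \ref{thm:chain}, the error on these runs lies between multiples of $k^{-3p/(p-4)}$ and $k^{-3p/(p-2)}$. Both exponents tend to $3$ as $m\to\infty$. The gradient norm also converges sublinearly, by \eqref{eq:basic}.

\subsection{Each phase alone has the worst case rate $k^{-2}$}\label{sec:disk}

For the accelerated gradient method, this is elementary. Take $\varphi(z)=\frac12(\eta z_1^2+z_2^2)$ with $\eta=1/(2k^2)$, and $z^0=(1,0)$. The momentum coefficients lie in $[0,1]$, so the $j$th step moves $z_1$ by at most $j\eta$. After $k$ steps we still have $z_1\ge1/2$, and the error is at least $1/(16k^2)$.

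For the Newton method, let
\begin{equation}\label{eq:disk}
\varphi(z)=\frac\eta2\norm z^2-s^3z_2+\frac12\left\|\Pi\begin{pmatrix}z_1-1&z_2\\z_2&-z_1-1\end{pmatrix}\right\|^2,\qquad\eta=\kappa s^2,\qquad z^0=(1+s^2,0),
\end{equation}
with $\kappa,s\in(0,1)$. The matrix has the eigenvalues $-1\pm\norm z$, so the last term is half the squared distance to the unit disk. For small $s$, the level set lies in the disk of radius $2$, and the pair $(\varphi,z^0)$ is $4$-admissible.

\begin{theorem}\label{thm:disk}
There are constants $\kappa,c>0$ such that, for every large $k$ and a suitable $s=s(k)$, Algorithm SSN applied to \eqref{eq:disk} gives $\varphi(z^k)-\varphi^*\ge c/k^2$.
\end{theorem}

\begin{proof}
We shall fix a constant $\Theta\ge1$, then $\kappa$, and then take $s$ small in terms of both. The constants implied by $\lesssim$ do not depend on $\Theta$, $\kappa$ or $s$. Consider an iterate
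\[
z=(1+h)(\cos\vartheta,\sin\vartheta),\qquad0<h\le\Theta s^2,\qquad|\vartheta|\le\pi/3 .
\]
In the radial and tangential frame at $z$,
\[
g=(w,\,-s^3\cos\vartheta),\qquad H=\Diag\Big(1+\eta+\rho,\ \frac h{1+h}+\eta+\rho\Big),
\]
where $w=h+\eta(1+h)-s^3\sin\vartheta$. For small $s$ we have $h+\eta/2\le w\le h+2\eta$ and $s^3\le w$, and so $\tau w\le\rho\le2w$. The Newton direction $(-d_1,d_2)$ therefore satisfies
\[
\frac w2\le d_1\le w,\qquad\frac{s^3}{8w}\le d_2\le\frac{s^3}{\tau w},\qquad d_1^2\le\nu\le w^2+s^3d_2 .
\]
Let $\Delta=\alpha d_2$, which is at most $2s/(\tau\kappa)$ and hence small. The next iterate $\tilde z$ has the norm $1+\tilde h$, where
\[
\tilde h=h-\alpha d_1+e,\qquad\Delta^2/3\le e\le\Delta^2 .
\]

We first show that $\tilde h>0$. Lemma \ref{lem:step}(a) gives $\alpha\gtrsim(1+s^6/w^3)^{-1/3}\ge w/(w+s^2)$. Since $w\le(\Theta+2)s^2$, we get $\alpha d_2^2\gtrsim s^2/(\Theta+3)^2$. Therefore
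\[
\tilde h\ge(1-\alpha)h+\alpha\big(\alpha d_2^2/3-2\kappa s^2\big)>0,
\]
provided that $\kappa(\Theta+3)^2$ is small enough.

Next we bound the step. As $h$ and $\tilde h$ are positive,
\[
\tfrac12(\tilde h-h)^2+he\le\varphi(\tilde z)-\varphi(z)+\alpha\nu\le\alpha\nu .
\]
Together with $(\alpha d_1)^2\le\alpha\nu$, this gives $\Delta^4\lesssim e^2\lesssim\alpha\nu\le w^2+s^3\Delta$. If $w\le s^2$, it follows that $\Delta\lesssim s$. If $w\ge s^2$, then $\Delta\le s/\tau$. So $\Delta\le c_1s$ with a constant $c_1$ that is independent of $\Theta$ and $\kappa$.

Finally we bound $\tilde h$ from above. Let $c_2=(2/\tau^2)^{1/3}$. If $w\ge c_2s^2$, then $e\le\alpha d_2^2\le\alpha w/2\le\alpha d_1$, and so $\tilde h\le h$. Otherwise $\tilde h\le w+e\le(c_2+c_1^2)s^2$. We now fix $\Theta=c_2+c_1^2$, and then $\kappa$ as required above.

We have shown that $0<h\le\Theta s^2$ persists as long as $|\vartheta|\le\pi/3$, and each step changes $\vartheta$ by at most $2\Delta\le2c_1s$. Take $s=1/(2c_1k)$. Then $|\vartheta|\le1$ during the first $k$ steps, and $1<\norm{z^k}<2$. Since $\varphi^*\le\varphi(0)=0$, we conclude that
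\[
\varphi(z^k)-\varphi^*\ge\frac\eta2-2s^3\ge\frac{\kappa s^2}4=\frac\kappa{16c_1^2k^2}.\qedhere
\]
\end{proof}

The dimensions and $\Lambda$ are fixed in both examples of this subsection. On the same class of problems, $\TP_1$ has the worst case rate $\widetilde O(k^{-5/2})$ by Theorem \ref{thm:uniform}. So the alternation is strictly faster in the worst case than each of its two phases.

\section{Conclusions}\label{sec:concl}

We have shown that on degenerate QSDP subproblems the safeguarded semismooth Newton method converges at the rate $o(k^{-3})$, and that no larger exponent holds for all subproblems. We have also shown that first order steps and Newton steps complement each other. Newton steps are slow only on a bounded number of short intervals of objective values, and a first order phase carries the iterates across them. This gives an augmented Lagrangian method that needs $O(\varepsilon^{-2/3-\delta})$ steps on every convex QSDP with a KKT point. Two questions remain open. We do not know whether the rate $o(k^{-3})$ holds without the safeguard, and we do not know whether the exponent $5/2$ is sharp for the simple alternation $\TP_1$.

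\begin{thebibliography}{99}

\bibitem{AHO} F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, \emph{Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results}, SIAM J. Optim., 8 (1998), pp.~746--768.

\bibitem{ADPS} A. Alphonse, P. Dvurechensky, I. P. A. Papadopoulos and C. Sirotenko, \emph{LeAP-SSN: a semismooth Newton method with global convergence rates}, arXiv:2508.16468, 2025.

\bibitem{BT} A. Beck and M. Teboulle, \emph{A fast iterative shrinkage-thresholding algorithm for linear inverse problems}, SIAM J. Imaging Sci., 2 (2009), pp.~183--202.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley and L. Mazet, \emph{Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg, convexity}, Trans. Amer. Math. Soc., 362 (2010), pp.~3319--3363.

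\bibitem{CST} Y. Cui, D. Sun and K.-C. Toh, \emph{On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming}, Math. Program., 178 (2019), pp.~381--415.

\bibitem{DHDW} Z. Deng, J. Hu, K. Deng and Z. Wen, \emph{An efficient primal dual semismooth Newton method for semidefinite programming}, arXiv:2504.14333, 2025.

\bibitem{DFL} C. Ding, F. Feng and X. Li, \emph{Semismooth Newton methods for degenerate polyhedral projection}, arXiv:2607.12551, 2026.

\bibitem{DMN} N. Doikov, K. Mishchenko and Yu. Nesterov, \emph{Super-universal regularized Newton method}, SIAM J. Optim., 34 (2024), pp.~27--56.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{FDL} F. Feng, C. Ding and X. Li, \emph{A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity}, arXiv:2402.13814, 2024.

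\bibitem{HTPW} J. Hu, T. Tian, S. Pan and Z. Wen, \emph{On the local convergence of the semismooth Newton method for composite optimization}, arXiv:2211.01127, 2022.

\bibitem{IJMTW} H. Im, W. L. Jung, W. M. Moursi, D. Torregrosa-Bel\'en and H. Wolkowicz, \emph{Projection, degeneracy, and singularity degree for spectrahedra}, preprint, 2024.

\bibitem{Jarre} F. Jarre, \emph{On Nesterov's smooth Chebyshev--Rosenbrock function}, Optim. Methods Softw., 28 (2013), pp.~478--484.

\bibitem{Kur} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.

\bibitem{LST} X. Li, D. Sun and K.-C. Toh, \emph{QSDPNAL: a two-phase augmented Lagrangian method for convex quadratic semidefinite programming}, Math. Program. Comput., 10 (2018), pp.~703--743; arXiv:1512.08872.

\bibitem{LMH} H. Lin, J. Mairal and Z. Harchaoui, \emph{A universal catalyst for first-order optimization}, in Advances in Neural Information Processing Systems 28, 2015.

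\bibitem{LZ} Z. Lu and Z. Zhou, \emph{Iteration-complexity of first-order augmented Lagrangian methods for convex conic programming}, SIAM J. Optim., 33 (2023), pp.~1159--1190.

\bibitem{QS} H. Qi and D. Sun, \emph{A quadratically convergent Newton method for computing the nearest correlation matrix}, SIAM J. Matrix Anal. Appl., 28 (2006), pp.~360--385.

\bibitem{Roc} R. T. Rockafellar, \emph{Augmented Lagrangians and applications of the proximal point algorithm in convex programming}, Math. Oper. Res., 1 (1976), pp.~97--116.

\bibitem{RdA} V. Roulet and A. d'Aspremont, \emph{Sharpness, restart, and acceleration}, SIAM J. Optim., 30 (2020), pp.~262--289.

\bibitem{Sturm} J. F. Sturm, \emph{Error bounds for linear matrix inequalities}, SIAM J. Optim., 10 (2000), pp.~1228--1248.

\bibitem{Toh} K.-C. Toh, \emph{An inexact primal-dual path following algorithm for convex quadratic SDP}, Math. Program., 112 (2008), pp.~221--254.

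\bibitem{Yom} Y. Yomdin, \emph{The geometry of critical and near-critical values of differentiable mappings}, Math. Ann., 264 (1983), pp.~495--515.

\bibitem{ZDLD} R.-J. Zhang, R. Diao, X.-W. Liu and Y.-H. Dai, \emph{A Newton augmented Lagrangian method for symmetric cone programming with complexity analysis}, arXiv:2506.04802, 2025.

\bibitem{ZST} X.-Y. Zhao, D. Sun and K.-C. Toh, \emph{A Newton-CG augmented Lagrangian method for semidefinite programming}, SIAM J. Optim., 20 (2010), pp.~1737--1765.

\end{thebibliography}

\end{document}
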